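\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Solv}{\mathcal{S}}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\stsl}[1]{|\nabla #1|}
\newcommand{\sostsl}[1]{\overline{|\nabla #1|}{}^>}
\newcommand{\sostslx}[1]{\overline{|\nabla_x #1|}{}^>}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\grph}{graph}
\DeclareMathOperator{\Liplsc}{Liplsc}
\DeclareMathOperator{\Lipusc}{Lipusc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clm}{clm}

\begin{document}

\title[Solution stability of set-valued inclusions]
{On a short proof of quantitative solution stability for
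parameterized set-valued inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uderzo showed that the solution mapping of a parameterized set-valued
inclusion is Lipschitz lower semicontinuous under a slope condition, and
obtained companion theorems on calmness and Lipschitz upper semicontinuity.
This note proves all three from the definitions, with the original hypotheses
and the original estimates of the moduli. No variational principle or error
bound theorem is invoked. Their place is taken by one inequality, which
defines a sequence of approximate proximal points. Summing it shows that the
sequence converges, and passing to the limit in it shows that the limit
solves the inclusion.
\end{abstract}

\maketitle

\section{Introduction}

Consider metric spaces $P$, $X$ and $Y$, a nonempty closed set $C\subseteq Y$,
and a mapping $F:P\times X\rightrightarrows Y$ with nonempty values. To each
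$p\in P$ there corresponds the set-valued inclusion
$$
  \hbox{find $x\in X$ with } F(p,x)\subseteq C. \leqno (\mathcal{SVI}_p)
$$
A typical instance is a constraint that has to hold for every realization of
some uncertain data. Quantitative stability concerns the rate at which the
solution set
$$
  \Solv(p)=\{x\in X:\ F(p,x)\subseteq C\}
$$
can move with $p$. The main result of Uderzo \cite[Theorem 3.1]{Uder20a} gives a
slope condition under which a solution at $\bar p$ survives a small change of the
parameter, moving by at most an explicit multiple of $d(p,\bar p)$. Two
companion results \cite[Theorems 3.3 and 3.5]{Uder20a} bound the distance from
perturbed solutions to $\Solv(\bar p)$.

The proofs in \cite{Uder20a} obtain the required solutions from Ekeland's
variational principle \cite{Ekel74}. One can also go through a slope criterion
for error bounds, such as the basic lemma of Ioffe \cite{Ioff00} or the results
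in \cite{AzeCor04,CuoKru22}. For set-valued inclusions this route is taken,
under somewhat stronger hypotheses, in \cite[Lemma 2.3 and Theorem 3.2]{Uder20b}.
These criteria are derived from Ekeland's principle in their turn, so on
either route the complete argument includes a proof of that principle. Its
usual proof \cite{Ekel79} introduces a partial order, builds a nested sequence
of closed sets, and shows that their diameters tend to zero.

The stability theorems need less than Ekeland's principle provides. The point
sought need not be a strict minimizer of a perturbed function. Nor need it
improve on the starting point: the moduli are infima, so a small loss is
harmless. It is therefore enough to minimize approximately over the whole
space at each step, with tolerances fixed in advance. The existence argument
then consists of reading one inequality, \eqref{in:prox} below, in two ways.

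The iteration is borrowed. Proximal steps with summable errors go back to
Rockafellar \cite{Rock76}. Approximate minimization with a distance as
penalty, tested against the previous iterate and against an arbitrary point, is
a standard device for rate-independent systems (see \cite{MieRin09}).
Attouch and Soubeyran \cite{AttSou09} relate dynamics with a cost of moving to
Ekeland's principle. The closest argument I know is the proof of that principle
by Khanh, Kruger and Thao \cite[Theorem 2.13]{KhKrTh15}, which is built on the
same penalized functions; Remark \ref{rem:compare} describes the difference.
What is offered here is a simpler complete proof of the theorems of
\cite{Uder20a}, with no claim of novelty for the statements.

Section \ref{Sect:2} recalls the properties under study and proves the only
lemma needed. Section \ref{Sect:3} contains the proofs of the main theorem and
its two companions. Section \ref{Sect:4} collects some final comments.

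As for notation, $d$ denotes every metric, $P\times X$ carries the maximum
metric, and $\ball{x}{r}$ is a closed ball. For subsets $A$ and $B$ of a metric
space, $\dist(x,B)=\inf_{b\in B}d(x,b)$, $\exc(A,B)=\sup_{a\in A}\dist(a,B)$ and
$\haus(A,B)=\max\{\exc(A,B),\exc(B,A)\}$. Lower and upper semicontinuous are
shortened to l.s.c.\ and u.s.c. A mapping $\Phi:X\rightrightarrows Y$ is
l.s.c.\ on $X$ if $\{x:\ \Phi(x)\cap O\ne\varnothing\}$ is open for every open
$O\subseteq Y$. By convention, $\inf\varnothing=+\infty$, and $a/(+\infty)=0$
for real $a$.

\section{Lipschitz semicontinuity properties and slopes} \label{Sect:2}

\begin{definition}[Lipschitz semicontinuities]
Let $\Phi$ be a set-valued mapping from $P$ to a metric space. It is called
\begin{itemize}
\item[(i)] {\it Lipschitz l.s.c.} at $(\bar p,\bar x)\in\grph\Phi$ if, for some
$\ell>0$, the set $\Phi(p)$ meets $\ball{\bar x}{\ell d(p,\bar p)}$ for all $p$
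near $\bar p$;
\item[(ii)] {\it calm} at $(\bar p,\bar x)\in\grph\Phi$ if, for some $\ell>0$,
one has $\dist(x,\Phi(\bar p))\le\ell d(p,\bar p)$ for all $(p,x)\in\grph\Phi$
near $(\bar p,\bar x)$;
\item[(iii)] {\it Lipschitz u.s.c.} at $\bar p$ if, for some $\ell>0$, the
inequality in (ii) holds for all $p$ near $\bar p$ and all $x\in\Phi(p)$.
\end{itemize}
The infima of the admissible constants $\ell$ are the {\it moduli}
$\Liplsc\Phi(\bar p,\bar x)$, $\clm\Phi(\bar p,\bar x)$ and
$\Lipusc\Phi(\bar p)$, respectively.
\end{definition}

As in \cite{Uder20a}, the violation of $(\mathcal{SVI}_p)$ is measured by the
excess function
$$
  \varphi_F(p,x)=\exc(F(p,x),C)\in[0,+\infty].
$$
Since $C$ is closed, $\varphi_F(p,x)=0$ exactly when $x\in\Solv(p)$. Two
elementary facts about this function will be used (compare
\cite[Lemma 2.4]{Uder20a}).

\begin{itemize}
\item {\bf Fact 1.} If $F(p,\cdot)$ is l.s.c.\ on $X$, so is
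$\varphi_F(p,\cdot)$. Indeed, $\varphi_F(p,x)>t$ means that $F(p,x)$ meets the
open set $\{y:\ \dist(y,C)>t\}$.

\item {\bf Fact 2.} If $x\in\Solv(q)$, then
$\varphi_F(p,x)\le\exc(F(p,x),F(q,x))$ for every $p$. Indeed,
$F(q,x)\subseteq C$ gives $\dist(\cdot,C)\le\dist(\cdot,F(q,x))$.
\end{itemize}

The {\it slope} of $f:X\longrightarrow[0,+\infty]$ at a point $z$ with
$f(z)<+\infty$ is
$$
  \stsl{f}(z)=\limsup_{x\to z,\ x\ne z}\frac{\max\{f(z)-f(x),0\}}{d(x,z)},
$$
read as $0$ if $z$ is isolated. Where $f(z)=+\infty$, set
$\stsl{f}(z)=+\infty$.

\begin{lemma} \label{lem:slope}
Let $X$ be complete, let $f:X\longrightarrow[0,+\infty]$ be l.s.c., and let
$\sigma>0$. If $f(x_0)<r<+\infty$, then some $z\in X$ satisfies
$$
  f(z)+\sigma d(z,x_0)\le r \qquad\hbox{and}\qquad \stsl{f}(z)\le\sigma.
$$
\end{lemma}

\begin{proof}
Take positive numbers $\epsilon_0,\epsilon_1,\dots$ with sum $r-f(x_0)$. Given
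$x_n$, the function $f+\sigma d(\cdot,x_n)$ has a finite infimum, so there is
$x_{n+1}$ with
\begin{equation} \label{in:prox}
  f(x_{n+1})+\sigma d(x_{n+1},x_n)\le f(x)+\sigma d(x,x_n)+\epsilon_n,
  \quad\forall x\in X.
\end{equation}
Putting $x=x_n$ and summing gives
$$
  f(x_N)+\sigma\sum_{n<N}d(x_{n+1},x_n)\le r,\quad\forall N\ge 1.
$$
As $f\ge0$, the steps have finite total length. Hence $(x_n)$ converges to some
$z$, and $f(z)+\sigma d(z,x_0)\le r$ by the triangle inequality and lower
semicontinuity. Keeping $x$ fixed in \eqref{in:prox} and letting $n\to\infty$
gives, again by lower semicontinuity, $f(z)\le f(x)+\sigma d(x,z)$ for every
$x\in X$. Thus $\stsl{f}(z)\le\sigma$.
\end{proof}

\section{Proofs of the conditions for Lipschitz semicontinuity of $\Solv$}
\label{Sect:3}

For $\bar x\in\Solv(\bar p)$, the {\it partial strict outer slope} of
$\varphi_F$ is
\begin{multline*}
  \sostslx{\varphi_F}(\bar p,\bar x)=\sup_{\eta>0}\,\inf
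  \{\stsl{\varphi_F(p,\cdot)}(z):\\
  d(p,\bar p)\le\eta,\ d(z,\bar x)\le\eta,\ 0<\varphi_F(p,z)<\eta\}.
\end{multline*}
The main theorem, \cite[Theorem 3.1]{Uder20a}, reads as follows.

\begin{theorem}[Lipschitz lower semicontinuity of $\Solv$] \label{thm:lsc}
Let $\bar x\in\Solv(\bar p)$, and assume that:
\begin{itemize}
\item[(i)] $X$ is complete;
\item[(ii)] $F(\cdot,\bar x)$ is Lipschitz u.s.c.\ at $\bar p$;
\item[(iii)] $F(p,\cdot)$ is l.s.c.\ on $X$ for all $p$ near $\bar p$;
\item[(iv)] $\sostslx{\varphi_F}(\bar p,\bar x)>0$.
\end{itemize}
Then $\Solv$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$, with
$$
  \Liplsc\Solv(\bar p,\bar x)\le
  \frac{\Lipusc F(\cdot,\bar x)(\bar p)}{\sostslx{\varphi_F}(\bar p,\bar x)}.
$$
\end{theorem}

\begin{proof}
Fix $\ell>\Lipusc F(\cdot,\bar x)(\bar p)$ and
$0<\sigma<\sostslx{\varphi_F}(\bar p,\bar x)$. Choose $\eta>0$ for which the
infimum in the definition of the strict outer slope exceeds $\sigma$. Write
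$r=\ell d(p,\bar p)$. For all $p\ne\bar p$ close enough to $\bar p$, the numbers
$d(p,\bar p)$, $r$ and $r/\sigma$ are less than $\eta$, the function
$\varphi_F(p,\cdot)$ is l.s.c.\ by Fact 1, and by Fact 2
$$
  \varphi_F(p,\bar x)\le\exc(F(p,\bar x),F(\bar p,\bar x))<r.
$$
The last inequality is strict because (ii) holds with a constant smaller than
$\ell$. Lemma \ref{lem:slope}, started at $\bar x$, gives $z$ with
$$
  \varphi_F(p,z)\le r<\eta,\qquad d(z,\bar x)\le r/\sigma<\eta,\qquad
  \stsl{\varphi_F(p,\cdot)}(z)\le\sigma.
$$
By the choice of $\eta$, this forces $\varphi_F(p,z)=0$. So $\Solv(p)$ meets
$\ball{\bar x}{(\ell/\sigma)d(p,\bar p)}$, as it also does for $p=\bar p$.
Hence $\Liplsc\Solv(\bar p,\bar x)\le\ell/\sigma$, and it remains to take the
infimum over $\ell$ and $\sigma$.
\end{proof}

The two companion theorems follow by exchanging the roles of $p$ and $\bar p$.
The {\it strict outer slope} $\sostsl{\varphi_F(\bar p,\cdot)}(\bar x)$ is
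defined like $\sostslx{\varphi_F}(\bar p,\bar x)$, but with $p$ kept equal to
$\bar p$. Denote by $\Lip F(\bar p,\bar x)$ the infimum of those $\ell>0$ for
which $\haus(F(w_1),F(w_2))\le\ell d(w_1,w_2)$ for all $w_1,w_2$ in some
neighbourhood of $(\bar p,\bar x)$.

\begin{theorem}[Calmness of $\Solv$] \label{thm:calm}
Let $\bar x\in\Solv(\bar p)$, and assume that:
\begin{itemize}
\item[(i)] $X$ is complete;
\item[(ii)] $F(\bar p,\cdot)$ is l.s.c.\ on $X$;
\item[(iii)] $F$ is locally Lipschitz near $(\bar p,\bar x)$, that is,
$\Lip F(\bar p,\bar x)<+\infty$;
\item[(iv)] $\sostsl{\varphi_F(\bar p,\cdot)}(\bar x)>0$.
\end{itemize}
Then $\Solv$ is calm at $(\bar p,\bar x)$, with
$$
  \clm\Solv(\bar p,\bar x)\le
  \frac{\Lip F(\bar p,\bar x)}{\sostsl{\varphi_F(\bar p,\cdot)}(\bar x)}.
$$
\end{theorem}

\begin{proof}
Fix $\ell>\Lip F(\bar p,\bar x)$ and
$0<\sigma<\sostsl{\varphi_F(\bar p,\cdot)}(\bar x)$, and choose $\eta>0$ for
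which the infimum defining this slope exceeds $\sigma$. Let
$(p,x)\in\grph\Solv$ be near $(\bar p,\bar x)$, with $p\ne\bar p$, and write
$r=\ell d(p,\bar p)$. By Fact 2,
\begin{equation} \label{in:start}
  \varphi_F(\bar p,x)\le\exc(F(\bar p,x),F(p,x))<r.
\end{equation}
Fact 1 and Lemma \ref{lem:slope}, started at $x$, give $z$ with
\begin{equation} \label{in:end}
  \varphi_F(\bar p,z)\le r,\qquad d(z,x)\le r/\sigma,\qquad
  \stsl{\varphi_F(\bar p,\cdot)}(z)\le\sigma.
\end{equation}
If $(p,x)$ is close enough to $(\bar p,\bar x)$, both $r$ and
$d(x,\bar x)+r/\sigma$ are less than $\eta$, which forces
$\varphi_F(\bar p,z)=0$. Thus
$\dist(x,\Solv(\bar p))\le(\ell/\sigma)d(p,\bar p)$, an inequality that is
trivial for $p=\bar p$. Take the infimum over $\ell$ and $\sigma$.
\end{proof}

For the last result, put
$$
  \tau_{\bar p}=\inf\{\stsl{\varphi_F(\bar p,\cdot)}(z):\
  z\in X\setminus\Solv(\bar p)\}.
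$$
Denote by $\Lip_p F(\bar p,X)$ the infimum of those $\ell>0$ for which
$$
  \sup_{x\in X}\haus(F(p_1,x),F(p_2,x))\le\ell d(p_1,p_2)
$$
for all $p_1,p_2$ in some neighbourhood of $\bar p$.

\begin{theorem}[Lipschitz upper semicontinuity of $\Solv$] \label{thm:usc}
Let $\Solv(\bar p)\ne\varnothing$, and assume that:
\begin{itemize}
\item[(i)] $X$ is complete;
\item[(ii)] $F(\bar p,\cdot)$ is l.s.c.\ on $X$;
\item[(iii)] $F$ is Lipschitz in $p$ near $\bar p$, uniformly in $x$, that is,
$\Lip_p F(\bar p,X)<+\infty$;
\item[(iv)] $\tau_{\bar p}>0$.
\end{itemize}
Then $\Solv$ is Lipschitz u.s.c.\ at $\bar p$, with
$$
  \Lipusc\Solv(\bar p)\le\frac{\Lip_p F(\bar p,X)}{\tau_{\bar p}}.
$$
\end{theorem}

\begin{proof}
Fix $\ell>\Lip_p F(\bar p,X)$ and $0<\sigma<\tau_{\bar p}$. For $p\ne\bar p$
near $\bar p$ and $r=\ell d(p,\bar p)$, inequality \eqref{in:start} now holds for
every $x\in\Solv(p)$. As before, there is $z$ satisfying \eqref{in:end}, and
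$z\in\Solv(\bar p)$ because $\sigma<\tau_{\bar p}$. Thus
$\dist(x,\Solv(\bar p))\le(\ell/\sigma)d(p,\bar p)$, which is again trivial for
$p=\bar p$. Take the infimum over $\ell$ and $\sigma$.
\end{proof}

\begin{remark} \label{rem:compare}
The statement of Lemma \ref{lem:slope} is a familiar consequence of Ekeland's
principle. The saving comes from proving only this consequence. In the usual
proof of the principle, $x_{n+1}$ nearly minimizes $f$ on
$$
  \{x\in X:\ f(x)+\sigma d(x,x_n)\le f(x_n)\}.
$$
To carry this constrained information to the limit, one checks that these sets
are closed, nested and shrink to a point. Khanh, Kruger and Thao
\cite[Theorem 2.13]{KhKrTh15} already work over the whole space, steering a
descent sequence by the gaps
$$
  a_n=\sup_{x\in X}\{f(x_n)-f(x)-\sigma d(x,x_n)\}.
$$
The proof of Lemma \ref{lem:slope} can be seen as a further simplification of
theirs, in which descent is given up. The tolerances in \eqref{in:prox} tend to
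zero by choice, so there is no auxiliary sequence to control, and the slope
bound is just the limit of the inequality that defines the iterates.
\end{remark}

The next example shows that the construction does dispense with descent and
with strict minimality.

\begin{example}
Let $X=\mathbb R$, $f(x)=\sigma|x|$ and $x_0=0$. For $x_n\ge0$ the infimum of
$f+\sigma d(\cdot,x_n)$ is $\sigma x_n$, so $x_{n+1}=x_n+\epsilon_n/(2\sigma)$
satisfies \eqref{in:prox}. Along this sequence $f$ increases strictly. The limit
$z=r/(2\sigma)$ has $f(z)>f(x_0)$, and it is not a strict minimizer of
$f+\sigma d(\cdot,z)$, which is constant on $[0,z]$. So $z$ lacks two of the
properties of an Ekeland point, while it has both properties asserted in Lemma
\ref{lem:slope}.
\end{example}

\section{Conclusions} \label{Sect:4}

The three stability theorems of \cite{Uder20a} follow, in arbitrary complete
metric spaces and with their original constants, from inequality
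\eqref{in:prox} and two immediate properties of the excess function. The
argument does not require $F$ to have closed values or $\varphi_F$ to be finite.
The Lipschitz hypotheses on $F$ enter only through the bound on $\varphi_F$ at
the starting point. In particular, the proof of Theorem \ref{thm:calm} makes no
use of Lipschitz dependence on $x$. The applications in
\cite[Sections 4 and 5]{Uder20a} depend on the three theorems only through
their statements and are not revisited here.

\begin{thebibliography}{99}

\bibitem{AttSou09} {\sc Attouch, H.} and {\sc Soubeyran, A.},
\textit{Worthwhile-to-move behaviors as temporary satisficing without too many
sacrificing processes}, arXiv:0905.1238 (2009).

\bibitem{AzeCor04} {\sc Az\'e, D.} and {\sc Corvellec, J.-N.},
\textit{Characterizations of error bounds for lower semicontinuous functions on
metric spaces}, ESAIM Control Optim. Calc. Var. \textbf{10} (2004), 409--425.

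\bibitem{CuoKru22} {\sc Cuong, N.D.} and {\sc Kruger, A.Y.},
\textit{Error bounds revisited}, arXiv:2012.03941 (2020).

\bibitem{Ekel74} {\sc Ekeland, I.}, \textit{On the variational principle},
J. Math. Anal. Appl. \textbf{47} (1974), 324--353.

\bibitem{Ekel79} {\sc Ekeland, I.}, \textit{Nonconvex minimization problems},
Bull. Amer. Math. Soc. (N.S.) \textbf{1} (1979), 443--474.

\bibitem{Ioff00} {\sc Ioffe, A.D.}, \textit{Metric regularity and
subdifferential calculus}, Uspekhi Mat. Nauk \textbf{55} (2000), no. 3,
103--162.

\bibitem{KhKrTh15} {\sc Khanh, P.Q.}, {\sc Kruger, A.Y.} and {\sc Thao, N.H.},
\textit{An induction theorem and nonlinear regularity models},
arXiv:1410.3032 (2014).

\bibitem{MieRin09} {\sc Mielke, A.} and {\sc Rindler, F.},
\textit{Reverse approximation of energetic solutions to rate-independent
processes}, WIAS Preprint 1271, Berlin, 2007.

\bibitem{Rock76} {\sc Rockafellar, R.T.}, \textit{Monotone operators and the
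proximal point algorithm}, SIAM J. Control Optim. \textbf{14} (1976), 877--898.

\bibitem{Uder20a} {\sc Uderzo, A.}, \textit{On the quantitative solution
stability of parameterized set-valued inclusions}, arXiv:2003.03153 (2020).

\bibitem{Uder20b} {\sc Uderzo, A.}, \textit{On differential properties of
multifunctions defined implicitly by set-valued inclusions},
arXiv:2006.12142 (2020).

\end{thebibliography}

\end{document}
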